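# The Least Autoregressive Gain Needed to Stabilize an Integral Difference Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies scalar-input integral difference equations that have an exponentially stable principal part and are spectrally stabilizable. Such equations can be stabilized by a feedback $U=g*x+f*U$ with kernels supported in a window $[0,S]$. We ask how small the autoregressive kernel $f$ can be when the size of $g$ is free and the decay rate is prescribed, below the margin allowed by these two assumptions. As $S\to\infty$, the infimum of the squared weighted $L^2$ norm of $f$ tends to an explicit sum over real zeros of the plant. As $S\to0$, it equals $d^2/S+\beta+o(1)$ for all but countably many rates, provided that every pointwise input term is delayed and that the principal part satisfies a controllability condition. Here $d$ is the least order of a finite-dimensional compensator that achieves the rate, subject to a condition on its feedthrough, and $\beta$ is determined by the poles of such compensators. Nearly optimal kernels then converge, after rescaling, to a Legendre kernel that depends only on $d$.

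## 1 Introduction

Integral Difference Equations (IDEs) model transport with pointwise and distributed delays, and many networks of hyperbolic balance laws can be reduced to them [6]. Scalar IDEs have been stabilized by autoregressive feedback through Fredholm equations [1, 7]. Braun, Auriol and Brivadis treated vector-valued states through a Corona problem [5], and later several inputs [6]. They truncate the minimal-norm solution of one convolution equation, which bounds the gains in terms of a Corona constant when the memory $S$ is long enough. This does not tell how large the gains must be, since stabilizing gains need not solve that equation.

We address this question for the autoregressive gain $f$, minimizing over all stabilizing controllers. The main result concerns the dimensionless quantity $\sqrt S\,\|f\|_{L^2}$. Under the assumptions of [5] and a condition on the pointwise input terms (Assumption 3), its infimum tends to an *integer* as $S\to0$, for all decay rates outside a discrete set. This integer is the least order of an admissible finite-dimensional compensator. Outside a countable set of rates we also find the next term of the expansion. The limit $S\to\infty$ is computed without Assumption 3. Table 1 places these results among earlier ones.

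Several ingredients are known.

- Finite-dimensional compensators for delay systems are classical [10].
- Small delays can imitate derivative feedback [9, 13], and our polynomial windows are those of algebraic differentiators [12]. The zeros of their transforms were located in [3, 17] and underlie multiplicity-induced dominancy [11].
- For fixed controller poles, our norm computation is a small-time Gramian expansion, in the spirit of [14, 15].
- The long-memory formula is a quantitative form of parity interlacing [18]. Its proof uses the disc algebra argument of [8], whose real version is studied in [16].

The main new step is the lower bound for short memory. It rests on a compactness theorem that extracts a finite-dimensional compensator from stabilizing gains with vanishing memory, with no bound assumed on the state gain $g$.

**Table 1: Comparison with earlier results**

| Ref. | Setting | Result |
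|---|---|---|
| [1, 7] | Scalar IDEs | Existence of gains |
| [5, 6] | Vector IDEs | Existence, and an upper bound on the gains for large $S$ |
| [14, 15] | A given ODE | Small-time Gramian asymptotics |
| **This paper** | Vector IDEs, one input | Exact asymptotics of $\inf\Vert f\Vert$ as $S\to\infty$ and, under Assumption 3 and for non-exceptional rates, as $S\to0$ |

## 2 Mathematical setting and notation

For $\nu\in\mathbb R$, let $\mathbb C_\nu=\{\operatorname{Re}s>-\nu\}$, with closure $\overline{\mathbb C}_\nu$. We set
$$\|f\|_{L^2_\nu}^2=\int_0^\infty e^{2\nu t}|f(t)|^2\,dt$$
and write $\|f\|$ when $\nu=0$. A hat denotes the Laplace transform, $|\cdot|$ the Euclidean norm and $\operatorname{adj}$ the adjugate. Functions on $[0,S]$ are extended by zero. The left limit of a function $d$ at $\nu$ is $d(\nu^-)$. Unless they are fixed explicitly, the constants $c,C>0$ may change from line to line.

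With $P_j$ the Legendre polynomials, normalized by $P_j(1)=1$, define
$$\Phi_d(t)=\sum_{j=0}^{d-1}(2j+1)P_j(1-2t),\qquad 0\le t\le1,$$
and $\Phi_0=0$.

## 3 Problem statement

### 3.1 Integral difference equation

Following [5], the plant has state $x(t)\in\mathbb R^n$, input $U(t)\in\mathbb R$, and equation
$$x(t)-\sum_{k\ge1}A_kx(t-\tau_k)-\int_0^{\tau_*}N(\eta)x(t-\eta)\,d\eta=\sum_{j\ge0}B_jU(t-\theta_j)+\int_0^{\theta_*}M(\eta)U(t-\eta)\,d\eta.\tag{1}$$
The delays $\tau_k\in(0,\tau_*]$ and $\theta_j\in[0,\theta_*]$ increase strictly. The real coefficients $A_k,B_j$ are absolutely summable, and the real kernels $N,M$ are square integrable. Put
$$\Delta_0(s)=I-\sum_kA_ke^{-\tau_ks},\qquad B(s)=\sum_jB_je^{-\theta_js},\qquad \widehat q=\Delta_0-\widehat N,\qquad\widehat p=B+\widehat M.$$
We exclude the trivial case $\widehat p\equiv0$.

### 3.2 Control law and objective

*Gains with memory $S$* are functions $f\in L^2((0,S),\mathbb R)$ and $g\in L^2((0,S),\mathbb R^{1\times n})$. They define the feedback
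$$U(t)=\int_0^{\min(t,S)}\big(g(\eta)x(t-\eta)+f(\eta)U(t-\eta)\big)\,d\eta.\tag{2}$$
Set $h=1-\widehat f$, $r=\operatorname{adj}(\widehat q)\,\widehat p$, and
$$V=(h,\widehat g),\qquad\rho=\begin{pmatrix}\det\widehat q\\-r\end{pmatrix},\qquad\rho^\circ=\begin{pmatrix}\det\Delta_0\\-\operatorname{adj}(\Delta_0)B\end{pmatrix}.$$
The characteristic function of (1)–(2) is
$$\chi=\det\begin{pmatrix}\widehat q&-\widehat p\\-\widehat g&h\end{pmatrix}=V\rho .$$
By [4, Theorem 6], exponential stability of the closed loop is equivalent to the absence of zeros of $\chi$ in $\mathbb C_\nu$ for some $\nu>0$.

We call the gains *$\nu$-stabilizing* if $\chi$ has no zero in $\overline{\mathbb C}_\nu$. Our objective is to evaluate
$$J_\nu(S)=\inf\big\{\|f\|^2_{L^2_\nu}:\ (f,g)\text{ is $\nu$-stabilizing with memory }S\big\}.$$

## 4 Main results

### 4.1 Design assumptions

The first two assumptions are those of [5]. They involve a fixed $\bar\nu>0$.

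**Assumption 1** (Stability of the principal part). $\inf_{\mathbb C_{\bar\nu}}|\det\Delta_0|>0$.

**Assumption 2** (Spectral stabilizability). The matrix $[\widehat q,-\widehat p]$ has rank $n$ throughout $\mathbb C_{\bar\nu}$.

The third is needed only for the lower bound as $S\to0$.

**Assumption 3** (Delayed and controllable principal part). One has $\theta_0>0$, and the $n$ components of $\Delta_0^{-1}B$ are linearly independent functions.

For $n=1$, independence means that some $B_j$ is nonzero. With one state delay and one input delay, it is Kalman's rank condition on $(A_1,B_0)$. The numerical example of [5] satisfies Assumption 3, because the expansion of $\Delta_0^{-1}B$ begins with $B_0e^{-0.8s}+B_1e^{-\pi s/2}$ and $B_0,B_1$ span $\mathbb R^2$. Section 6 shows that the assumption cannot simply be dropped.

### 4.2 Finite-dimensional compensators

A *compensator of order $d$* is a real polynomial row $Q=(a,b)$, where $a$ is scalar and monic of degree $d$, and $b$ has $n$ entries of degree at most $d$. It represents the differential equation $a(\frac{d}{dt})U=b(\frac d{dt})x$. Its *poles* $\lambda_1,\dots,\lambda_d$ are the roots of $a$. Its *feedthrough* is $D=(b/a)(\infty)$.

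A feedthrough modifies the principal part of (1). For $\nu<\bar\nu$ and $D\in\mathbb C^{1\times n}$, set
$$\Gamma_\nu(D)=\inf_{\overline{\mathbb C}_\nu}|\det(\Delta_0-BD)|=\inf_{\overline{\mathbb C}_\nu}|(1,D)\rho^\circ|.$$
This function is Lipschitz. Let $\Omega_\nu$ be the connected component of $0$ in the open set $\{D\in\mathbb R^{1\times n}:\Gamma_\nu(D)>0\}$.

A compensator is *$\nu$-admissible* if $Q\rho$ has no zero in $\overline{\mathbb C}_\nu$ and $D\in\Omega_\nu$. The second condition says that the feedthrough can be switched off continuously while the principal part keeps the rate $\nu$. It always holds when $D=0$.

Let $d(\nu)$ be the least order of a $\nu$-admissible compensator, and let
$$\beta(\nu)=\inf\Big\{\sum_j(\lambda_j+\nu):\ Q\text{ is $\nu$-admissible of order }d(\nu)\Big\}.$$
Section 5.2 shows that $d(\nu)<\infty$. Admissibility persists when $\nu$ decreases. Hence $d$ is nondecreasing, and $\beta$ is nondecreasing on every interval where $d$ is constant.

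### 4.3 Result statements and discussion

**Theorem 1** (Short memory). *Under Assumptions 1–3, let $\nu<\bar\nu$. Then*
$$d(\nu^-)^2\le\liminf_{S\to0}SJ_\nu(S)\le\limsup_{S\to0}SJ_\nu(S)\le d(\nu)^2.\tag{3}$$
*Suppose moreover that $d(\nu^-)=d(\nu)=d$. Then*
$$-\infty<\beta(\nu^-)\le\liminf_{S\to0}\Big(J_\nu(S)-\frac{d^2}S\Big)\le\limsup_{S\to0}\Big(J_\nu(S)-\frac{d^2}S\Big)\le\beta(\nu).\tag{4}$$
*In that case, any $\nu$-stabilizing gains $(f_k,g_k)$ with memories $S_k\to0$ and $S_k\|f_k\|_{L^2_\nu}^2\to d^2$ satisfy*
$$S_kf_k(S_k\,\cdot)\to\Phi_d\quad\text{in }L^2(0,1).\tag{5}$$

By monotonicity, it follows that $SJ_\nu(S)\to d(\nu)^2$ outside a discrete subset of $(-\infty,\bar\nu)$, and that outside a countable subset
$$J_\nu(S)=\frac{d(\nu)^2}{S}+\beta(\nu)+o(1).$$

For the second result, let $\mathcal Z_\nu$ consist of $+\infty$ and the zeros of $\widehat p$ in $[-\nu,\infty)$. By Assumption 2, $\det\widehat q$ is nonzero at these zeros, and it tends to $1$ at $+\infty$. Let $z_1<\dots<z_l$ be the points of $\mathcal Z_\nu$ where its sign differs from its sign at the next point of $\mathcal Z_\nu$. There are finitely many of them, possibly none.

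**Theorem 2** (Long memory). *Under Assumptions 1 and 2, for every $\nu<\bar\nu$,*
$$\lim_{S\to\infty}J_\nu(S)=2\sum_{i=1}^l(z_i+\nu).$$

Theorem 1 also shows that the best decay rate becomes a step function of the allowed gain.

**Corollary 3.** *Under Assumptions 1–3, let $\kappa>0$ not be an integer. Let $\alpha(S,\kappa)$ be the supremum of the $\nu<\bar\nu$ for which some $\nu$-stabilizing gains with memory $S$ satisfy $\sqrt S\,\|f\|\le\kappa$. Then*
$$\lim_{S\to0}\alpha(S,\kappa)=\sup\{\nu<\bar\nu:\ d(\nu)\le\lfloor\kappa\rfloor\}.$$

## 5 Proof of the main results

### 5.1 The characteristic equation

Multiplying all kernels and atoms by $e^{\nu t}$ replaces $\rho(s)$ by $\rho(s-\nu)$, $\bar\nu$ by $\bar\nu-\nu$, and each $\lambda_j$ by $\lambda_j+\nu$. It turns $\|f\|_{L^2_\nu}$ into $\|f\|$ and does not affect (5). We therefore prove both theorems for $\nu=0$. From now on, "stabilizing" and "admissible" refer to this value. Put $C_0=\sup_{\overline{\mathbb C}_0}|\rho|$.

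Expanding the determinants shows that, for some $L>0$,
$$\rho^\circ(s)=\sum_tc_te^{-ts},\qquad\sum_t|c_t|<\infty,$$
with distinct exponents $t\in[0,L]$. It also shows that $\rho-\rho^\circ$ is the transform of a function in $L^2(0,L)$.

By the Riemann–Lebesgue lemma, $\rho-\rho^\circ$ and $\chi-\det\Delta_0$ tend to $0$ as $|s|\to\infty$ in any right half-plane. Thus $\chi$ has finitely many zeros in $\overline{\mathbb C}_{\bar\nu/2}$. Stabilizing gains are therefore exactly those that give exponential stability, and they satisfy $\inf_{\overline{\mathbb C}_0}|\chi|>0$.

Let $\mathcal H$ be the closure of $\{\rho(\cdot+i\omega):\omega\in\mathbb R\}$ under locally uniform convergence in $\mathbb C$. It is invariant under vertical translations, and compact by Montel's theorem.

**Lemma 4.** *Suppose that Assumption 3 holds.*

*(a) Both $\rho$ and $\rho^\circ$ tend uniformly to $(1,0,\dots,0)^\top$ as $\operatorname{Re}s\to+\infty$. The $n+1$ components of $\rho^\circ$ are linearly independent.*

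*(b) For each $\tilde\rho\in\mathcal H$ there are $\xi_j\to+\infty$ such that $\tilde\rho(\cdot+i\xi_j)\to\rho^\circ$ locally uniformly.*

*Proof.* (a) The limits follow from $\tau_1,\theta_0>0$. In a linear relation between the components of $\rho^\circ$, letting $s\to+\infty$ shows that the first coefficient vanishes. The others then vanish by Assumption 3.

(b) Write $\tilde\rho=\lim\rho(\cdot+i\omega_j)$. After a diagonal extraction, $e^{-it\omega_j}$ has a limit $\zeta_t$ for every exponent $t$. Then $\tilde\rho(s)-\sum_t\zeta_tc_te^{-ts}$ is either zero or a vertical translate of $\rho-\rho^\circ$. Dirichlet's approximation theorem gives $\omega'_j\ge\omega_j+j$ with $e^{-it\omega_j'}\to1$ for every exponent $t$. Take $\xi_j=\omega'_j-\omega_j$ and use dominated convergence. ∎

### 5.2 Long memory

We prove Theorem 2 together with the finiteness of $d(0)$.

*Lower bound.* For distinct $\lambda_1,\dots,\lambda_l>0$, write
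$$\mathcal B(s)=\prod_{i=1}^l\frac{s-\lambda_i}{s+\lambda_i}=1-\widehat f_0(s),\qquad f_0(t)=\sum_i\gamma_ie^{-\lambda_it}.$$
Since $\widehat f_0(\lambda_i)=1$,
$$\|f_0\|^2=\sum_i\gamma_i=\lim_{s\to\infty}s\widehat f_0(s)=2\sum_i\lambda_i.\tag{6}$$

For stabilizing gains, $\chi$ is real and nonzero on $[0,\infty)$ and tends to $1$. Hence $h\det\widehat q>0$ on $\mathcal Z_0$. It follows that $h$ has a zero $\lambda_i$ between $z_i$ and the next point of $\mathcal Z_0$. For these $\lambda_i$, the function $f-f_0$ is orthogonal to every $e^{-\lambda_it}$. So $\|f\|^2\ge\|f_0\|^2\ge2\sum_iz_i$.

*Upper bound.* Choose each $\lambda_i$ slightly larger than $z_i$, so that $\mathcal B\det\widehat q>0$ on $\mathcal Z_0$.

Let $\mathcal A$ be the Banach algebra of functions holomorphic in $\mathbb C_0$ and continuous on $\overline{\mathbb C}_0\cup\{\infty\}$. It is the disc algebra in the variable $\zeta=(s-1)/(s+1)$. Call a function *real* if it commutes with complex conjugation. The functions
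$$w_0=\frac{\mathcal B\det\widehat q}{\det\Delta_0}\in\mathcal A,\qquad w=\frac r{(s+1)\det\Delta_0}\in\mathcal A^n$$
are real. Let $\mathcal I$ be the closed ideal generated by the entries of $w$. The maximal ideal space of $\mathcal A/\mathcal I$ is their common zero set $E$.

Up to signs, the entries of $\rho$ are the maximal minors of $[\widehat q,-\widehat p]$. By Assumption 2, $\det\widehat q\neq0$ wherever $r=0$ in $\overline{\mathbb C}_0$. So $E$ consists of $\infty$ and the zeros of $\widehat p$ in $\overline{\mathbb C}_0$, and it can accumulate only at $\infty$.

The function $w_0$ is nonzero on $E$, positive at its real points, and equal to $1$ at $\infty$. It therefore has a continuous real logarithm on $E$. By Mergelyan's theorem and symmetrization, there is a real polynomial $\psi$ in $\zeta$ such that $v=1-w_0e^{-\psi}$ satisfies $|v|<1$ on $E$.

The class of $v$ in $\mathcal A/\mathcal I$ has spectral radius less than $1$, so $-\sum_{j\ge1}v^j/j$ converges there. By symmetrization, its sum has a real representative $\psi_1\in\mathcal A$. Then $w_0-e^{\psi+\psi_1}\in\mathcal I$. Approximate this element by $yw$, where $y$ is a row of real polynomials in $\zeta$. For a close enough approximation, $w_0-yw$ is invertible in $\mathcal A$. Thus the rational row $V=(\mathcal B,\,y/(s+1))$ satisfies
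$$\inf_{\overline{\mathbb C}_0}|V\rho|=\inf_{\overline{\mathbb C}_0}|(w_0-yw)\det\Delta_0|>0.$$

The kernels of $V$ decay exponentially, so their truncations to $[0,S]$ are stabilizing for large $S$. By (6), $\limsup_{S\to\infty}J_0(S)\le2\sum_i\lambda_i$. Letting $\lambda_i\downarrow z_i$ proves Theorem 2.

Finally, multiplying $V$ by $(s+1)^j\prod_i(s+\lambda_i)$, with $j$ large, gives an admissible compensator with $D=0$. Hence $d(0)<\infty$. ∎

### 5.3 From compensators to gains

For $d\ge1$, let $\phi(t)=t^{d-1}(1-t)^d/(d-1)!$ on $[0,1]$. Its properties are collected in Lemma 11 of the Appendix. Given a real polynomial $a=s^d+a_1s^{d-1}+\dots+a_d$ and $T>0$, define $f_{a,T}$ on $[0,T]$ by
$$Tf_{a,T}(Tt)=\Phi_d(t)-\sum_{j=1}^da_jT^j\phi^{(d-j)}(t).\tag{7}$$
Lemma 11 gives
$$1-\widehat f_{a,T}(s)=a(s)\,T^d\widehat\phi(Ts),\qquad T\|f_{a,T}\|^2=d^2-a_1T+O(T^2).\tag{8}$$
The remainder is uniform for bounded coefficients, and $-a_1$ is the sum of the roots of $a$. For $d=0$ we take $\widehat\phi=1$ and $f_{a,T}=0$.

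**Proposition 5.** *If $Q=(a,b)$ is admissible, then $J_0(S)\le\|f_{a,S}\|^2$ for every $S>0$.*

*Proof.* We first replace the feedthrough $D$ by a very short filter.

Join $0$ to $D$ by a polynomial path $\gamma:[0,1]\to\Omega_0$. There is a bounded complex neighborhood $\mathcal N$ of $[0,1]$ on which $\Gamma_0\circ\gamma\ge c>0$.

For small $\alpha>0$, the function $(1+s)^{-\alpha}$ maps $\overline{\mathbb C}_0$ to points within $\alpha\pi/2$ of $[0,1]$. It is the transform of a gamma probability density. Approximating this density in $L^1$, we get a bounded, compactly supported probability density $e$ with $\widehat e(\overline{\mathbb C}_0)\subset\mathcal N$.

For $\eta>0$, set
$$D_\eta(s)=\gamma(\widehat e(\eta s)),\qquad Q_\eta=\big(a,\ b+a(D_\eta-D)\big).$$
Since $\gamma(0)=0$, the row $D_\eta$ is the transform of a bounded function supported in $[0,C\eta]$. As $|s|\to\infty$ in $\overline{\mathbb C}_0$,
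$$Q_\eta\rho/a=(1,D_\eta)\rho^\circ+o(1)$$
uniformly in $\eta$, and the first term has modulus at least $c$. On bounded sets, $Q_\eta\rho\to Q\rho$ uniformly as $\eta\to0$. So $Q_\eta\rho$ has no zero in $\overline{\mathbb C}_0$ when $\eta$ is small.

Now let $0<T<S$ and $V(s)=T^d\widehat\phi(Ts)Q_\eta(s)$. Its first entry is $h=1-\widehat f_{a,T}$. The other entries form the row
$$\widehat g(s)=(b-aD)(s)\,T^d\widehat\phi(Ts)+h(s)D_\eta(s).$$
Since $\deg(b-aD)<d$, the kernel $g$ is bounded and supported in $[0,T+C\eta]$. For small $\eta$ the gains thus have memory $S$. They are stabilizing because $\widehat\phi$ has no zero in $\overline{\mathbb C}_0$. Hence $J_0(S)\le\|f_{a,T}\|^2$, and we let $T\uparrow S$. ∎

**Remark 6.** If $D=0$, one may take $\gamma=0$ and $T=S$, and then $\|g\|^2=O(S)$. So in the situation of (4), if the order $d$ is attained with $D=0$, the infimum of the full squared norm $\|f\|_{L^2_\nu}^2+\|g\|_{L^2_\nu}^2$ used in [5] is also $d^2/S+O(1)$.

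### 5.4 An a priori bound on the state gain

Assumption 3 is in force for the rest of Section 5. A very large kernel $g$ with short support can imitate differentiation or prediction on a bounded frequency band. We show that stability forbids such large kernels when $\|f\|_{L^1}$ stays bounded.

**Lemma 7.** *There are $\varepsilon,c_0>0$ such that every entire row $W$ of exponential type at most $2\varepsilon$, bounded on $i\mathbb R$, satisfies*
$$\sup_{i\mathbb R}|W\rho|\ge c_0\sup_{i\mathbb R}|W|.$$

*Proof.* Since $\rho-\rho^\circ$ is square integrable on $i\mathbb R$,
$$\frac1T\int_\omega^{\omega+T}|y\rho(i\xi)|^2d\xi\longrightarrow\sum_t|yc_t|^2\qquad(T\to\infty),$$
uniformly in $\omega\in\mathbb R$ and in unit rows $y$. The limit is positive definite by Lemma 4(a). So there are $T,c>0$ such that, for each row $y$, every interval of length $T$ contains a point $\xi$ with $|y\rho(i\xi)|\ge c|y|$.

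Normalize $\sup_{i\mathbb R}|W|=1$ and take $y=W(i\omega)$ with $|y|\ge1/2$. At the corresponding point $\xi\in[\omega,\omega+T]$, Bernstein's inequality gives $|(W\rho)(i\xi)|\ge c/2-2\varepsilon TC_0$. Choose $\varepsilon$ small. ∎

**Proposition 8.** *There are $S_0,C>0$, depending only on the plant, such that all stabilizing gains with memory $S\le S_0$ satisfy*
$$m:=\sup_{\overline{\mathbb C}_0}|V|\le C\,(1+\|f\|_{L^1}).$$

*Proof.* Let $S\le\min(\varepsilon,1/4)$. All constants below depend only on the plant. Set
$$u=\log\frac{C_0m}{|\chi|},\qquad\Lambda(\omega)=\log\frac m{|V(i\omega)|},\qquad\ell(\omega)=\min_{\omega'\in\mathbb R}\Big(1+\Lambda(\omega')+\frac{|\omega-\omega'|}2\Big).$$
The function $\ell$ is $\frac12$-Lipschitz, and $1\le\ell\le1+\Lambda$.

The function $u$ is superharmonic in $\mathbb C$, and $u(s)\ge-(L+1)|\operatorname{Re}s|$ by (16). In $\overline{\mathbb C}_0$ it is nonnegative, bounded and continuous, and it is harmonic in $\mathbb C_0$. There it equals the Poisson integral of its boundary values.

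*Step 1: a local estimate.* We claim that, for all $\omega$,
$$\frac1{\ell(\omega)}\int_{|\xi-\omega|\le\ell(\omega)}u(i\xi)\,d\xi\le C\ell(\omega).\tag{9}$$
Write $\ell=\ell(\omega)$, let $\omega'$ attain the minimum, and put $j=\lceil\ell\rceil$. Then $|\omega'-\omega|\le2\ell$ and $|V(i\omega')|\ge me^{-j}$. The function
$$\psi(s)=\left(\frac{\sinh(\varepsilon(s-i\omega')/j)}{\varepsilon(s-i\omega')/j}\right)^{j}$$
has exponential type $\varepsilon$ and equals $1$ at $i\omega'$. It satisfies
$$|\psi(i\xi)|\le\min\Big(1,\ \frac{j}{\varepsilon|\xi-\omega'|}\Big)^j.$$

Lemma 7, applied to $\psi V$, gives a point $\xi_0$ with $|(\psi\chi)(i\xi_0)|\ge c_0me^{-j}$. Since $|\psi|\le1$ on $i\mathbb R$, we get $u(i\xi_0)\le C\ell$. Since $|\chi|\le C_0m$ there, we also get $|\psi(i\xi_0)|\ge(c_0/C_0)e^{-j}$, and hence $|\xi_0-\omega|\le C\ell$.

On the circle of center $i\xi_0$ and radius $\ell$, the function $u+(L+1)\ell$ is nonnegative. Its mean is at most $C\ell$ by superharmonicity. So $u(s')\le C\ell$ at some point $s'=i\xi_0+\ell e^{it}$ with $|t|\le\pi/4$. The Poisson kernel at $s'$ is at least $c/\ell$ on $[\omega-\ell,\omega+\ell]$. This proves (9).

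*Step 2: a point far to the right.* Choose $\omega_*$ with $|V(i\omega_*)|\ge m/2$, and put $s_*=i\omega_*+1/(4S)$. By (16), $|V(s_*)|\ge m/4$. Let
$$\Pi(\omega)=\frac{\operatorname{Re}s_*}{\pi|s_*-i\omega|^2}$$
be the Poisson kernel at $s_*$. Subharmonicity of $\log|V|$ gives $\int\Lambda\Pi\le\log4$.

We have $\ell(\xi)\le2+|\xi-\omega_*|/2$ and $\operatorname{Re}s_*\ge1$. Consequently, whenever $|\omega-\xi|\le\ell(\xi)/2$,
$$\tfrac34\ell(\xi)\le\ell(\omega)\le\tfrac54\ell(\xi),\qquad\Pi(\omega)\ge\tfrac14\Pi(\xi).$$
Multiply (9) by $\Pi(\omega)$, integrate in $\omega$, and keep only these pairs $(\omega,\xi)$ on the left. Tonelli's theorem yields
$$u(s_*)=\int u(i\xi)\Pi(\xi)\,d\xi\le C\int\ell\,\Pi\le C\int(1+\Lambda)\Pi\le C.$$
Therefore
$$cm\le|\chi(s_*)|\le C_0(1+\|f\|_{L^1})+m\,|r(s_*)|.$$
By Lemma 4(a), $|r(s_*)|\le c/2$ when $S$ is small, and the result follows. ∎

### 5.5 From gains to compensators

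The next lemma will be used to show that a limiting feedthrough is admissible.

**Lemma 9.** *Let $\delta>0$. Let $K$ be a $\mathbb C^{1\times n}$-valued function, holomorphic in a right half-plane and continuous on its closure, including $\infty$. If $\Gamma_{-\delta}(K)\ge c>0$ on the boundary line, then the same inequality holds throughout the half-plane.*

*Proof.* For $\operatorname{Re}\zeta\ge\delta$, the function $s\mapsto(1,K(s))\rho^\circ(\zeta)$ has modulus at least $c$ on the boundary. By Rouché's theorem, its number of zeros does not depend on $\zeta$. By Lemma 4(a), it tends uniformly to $1$ as $\zeta\to+\infty$, so this number is zero. The minimum modulus principle concludes the proof. ∎

**Theorem 10** (Compactness). *Under Assumptions 1–3, let $(f_k,g_k)$ be stabilizing gains with memories $S_k\to0$. Suppose that, for an integer $d\ge0$,*
$$\limsup_kS_k\|f_k\|^2<(d+1)^2.$$
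*Then, along a subsequence, real multiples of $V_k=(h_k,\widehat g_k)$ converge locally uniformly in $\mathbb C$ to a compensator of order at most $d$. This compensator is $(-\delta)$-admissible for every $\delta>0$.*

*Proof.* Since $\|f_k\|_{L^1}\le\sqrt{S_k}\|f_k\|$, Proposition 8 shows that the $V_k$ are uniformly bounded on $\overline{\mathbb C}_0$.

*Step 1: polynomial limits at every frequency.* Let $(\omega_k)$ be any real sequence. Put $F_k(t)=S_kf_k(S_kt)e^{-i\omega_kS_kt}$, so that
$$h_k(i\omega_k+s)=1-\widehat F_k(S_ks).$$
Along a subsequence, $F_k$ converges weakly in $L^2(0,1)$ to some $F$ with $\|F\|<d+1$. By Lemma 11(b), a derivative of $1-\widehat F$ of order at most $d$ is nonzero at $0$.

Let $\mu_k$ be the largest norm of the Taylor coefficients of $V_k$ at $i\omega_k$ of order at most $d$. We have just shown that $\mu_k\ge cS_k^d$ for large $k$. By (16), the terms of higher order sum to $O(S_k^{d+1})$ on compact sets. After a further extraction,
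$$V_k(\cdot+i\omega_k)/\mu_k\to Q=(a,b),\qquad\rho(\cdot+i\omega_k)\to\tilde\rho\in\mathcal H,\tag{10}$$
where $Q$ is a nonzero polynomial row of degree at most $d$.

Let $y$ be the leading coefficient of $Q$. With $\xi_j$ as in Lemma 4(b),
$$(i\xi_j)^{-\deg Q}\,(Q\tilde\rho)(\cdot+i\xi_j)\to y\rho^\circ\not\equiv0.$$
So $Q\tilde\rho\not\equiv0$. By Hurwitz's theorem, $Q\tilde\rho$ has no zero in $\mathbb C_0$. This step applies equally to any subsequence of the gains.

*Step 2: a uniform margin.* Fix $\delta>0$. There is $c_1>0$ such that, for all $k$,
$$|\chi_k|\ge c_1|V_k|\quad\text{on }\operatorname{Re}s\ge\delta.\tag{11}$$
Indeed, each $V_k/\chi_k$ is bounded on $\overline{\mathbb C}_0$. If (11) failed, the maximum principle would give $|V_k/\chi_k|(\delta+i\omega_k)\to\infty$ along a subsequence. This contradicts $(Q\tilde\rho)(\delta)\ne0$ in Step 1.

We also have $|\chi_k|\le C_0|h_k|+|r||V_k|$. By (11) and Lemma 4(a), there are $R_0\ge\delta$ and $C_1>0$ with
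$$|V_k|\le C_1|h_k|\quad\text{on }\operatorname{Re}s\ge R_0.\tag{12}$$
As $V_k$ does not vanish there, $K_k=\widehat g_k/h_k$ is holomorphic in this half-plane. It tends to $0$ at infinity.

Let $\mathcal K$ be the set of rational rows $K=b/a$, with complex coefficients and $\deg a,\deg b\le d$, that have the following two properties:

- $|K|\le C_1$ on $\operatorname{Re}s\ge R_0$;
- for some $\tilde\rho\in\mathcal H$, $|(1,K)\tilde\rho|\ge c_1$ on $\operatorname{Re}s\ge\delta$, away from the poles of $K$.

For a limit in (10), inequality (12) gives $0<|Q|\le C_1|a|$ on $\operatorname{Re}s\ge R_0$. Hence $\deg b\le\deg a$, and $K_k(\cdot+i\omega_k)\to b/a$ in that half-plane. By (11), $b/a\in\mathcal K$.

Write $\Gamma=\Gamma_{-\delta}$. Translating the second property along the sequence of Lemma 4(b) gives
$$\Gamma(K(\infty))\ge c_1\qquad(K\in\mathcal K).\tag{13}$$

*Step 3: a uniform version of (13).* We claim that there is $R>R_0$ such that
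$$\Gamma(K(\sigma))\ge c_1/2\qquad\text{for all }K\in\mathcal K\text{ and all real }\sigma\ge R.\tag{14}$$
Otherwise there are $K^j\in\mathcal K$ and $\sigma_j\to\infty$ with $\Gamma(K^j(\sigma_j))<c_1/2$.

Write $K^j(\sigma_jz)=b^j(z)/a^j(z)$, where $(a^j,b^j)$ has degree at most $d$ and a coefficient vector of norm one. Extract a limit $(a^*,b^*)\neq0$. It satisfies $|b^*|\le C_1|a^*|$ on $\mathbb C_0$. So $K^*=b^*/a^*$ is a rational row bounded on $\overline{\mathbb C}_0$. The convergence $K^j(\sigma_jz)\to K^*(z)$ is locally uniform away from the zeros of $a^*$. By Vitali's theorem it also holds at $z=1$, so $\Gamma(K^*(1))\le c_1/2$.

On the other hand, let $\omega$ be real with $a^*(i\omega)\ne0$. For every fixed $s$,
$$K^j(s+i\sigma_j\omega)\to K^*(i\omega).$$
By compactness of $\mathcal H$, the constant $K^*(i\omega)$ belongs to $\mathcal K$. Then (13) and continuity give $\Gamma(K^*)\ge c_1$ on $i\mathbb R$. Lemma 9 yields $\Gamma(K^*(1))\ge c_1$, a contradiction.

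*Step 4: admissibility.* For large $k$, we have $\Gamma(K_k(R+i\omega))\ge c_1/3$ for all real $\omega$. Otherwise Step 1, applied to the offending frequencies, would produce an element of $\mathcal K$ violating (14). By Lemma 9, $\Gamma>0$ along the real path $K_k([R,\infty])$, which ends at $0$. Hence $K_k(R)\in\Omega_{-\delta}$.

Now take the limit (10) with $\omega_k=0$, along a subsequence chosen independently of $\delta$. The row $Q$ is real, and we rescale it so that $a$ is monic. Let $K=b/a$.

We have $K_k(R)\to K(R)$ and $\Gamma(K(R))>0$, so $K(R)\in\Omega_{-\delta}$. By (13) and (14), $\Gamma>0$ along $K([R,\infty])$. Thus the feedthrough $K(\infty)$ lies in $\Omega_{-\delta}$. Since $Q\rho$ has no zero in $\mathbb C_0$, the compensator $Q$ is $(-\delta)$-admissible. ∎

### 5.6 Finding the least gain

*Proof of Theorem 1.* The upper bounds in (3) and (4) follow from Proposition 5 and (8).

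Suppose that $\liminf SJ_0(S)<d(0^-)^2$. Theorem 10 then gives a compensator of order at most $d(0^-)-1$ that is $(-\delta)$-admissible for all $\delta>0$. This is impossible, so (3) holds.

Now assume $d(0^-)=d(0)=d$. The case $d=0$ is immediate, so let $d\ge1$. Consider stabilizing gains with $S_k\to0$ and $S_k\|f_k\|^2\to d^2$. Pass to a subsequence as in Theorem 10. Since $d(0^-)=d$, the limit $(a,b)$ has order exactly $d$. Let $\lambda_1,\dots,\lambda_d$ be its poles.

By Hurwitz's theorem, there are real monic polynomials $a^k\to a$ of degree $d$ such that $h_k/a^k$ is entire. On $(0,1)$, set
$$F_k(t)=S_kf_k(S_kt),\qquad G_k(t)=S_kf_{a^k,S_k}(S_kt).$$
By (8), $\widehat F_k(z)-\widehat G_k(z)$ is divisible by $a^k(z/S_k)$. So $F_k-G_k$ is orthogonal to the space $E_k$ of solutions of
$$a^k\Big(-\frac1{S_k}\frac d{dt}\Big)y=0.$$

In monic form, this equation differs from $y^{(d)}=0$ by coefficients of size $O(S_k)$. Its solution with the same initial data as $\Phi_d$ is therefore $\Phi_d+O(S_k)$. By (7), also $G_k=\Phi_d+O(S_k)$. Hence the orthogonal projection $Y_k$ of $G_k$ onto $E_k$ satisfies $\|G_k-Y_k\|=O(S_k)$, and $\|Y_k\|^2=\|G_k\|^2+O(S_k^2)$.

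Since $Y_k$ is also the projection of $F_k$, Pythagoras' theorem and (8) give
$$S_k\|f_k\|^2=d^2+S_k\Big(\sum_j\lambda_j+o(1)\Big)+\|F_k-Y_k\|^2.\tag{15}$$
In particular $F_k\to\Phi_d$. Every subsequence has a further subsequence with this property, which proves (5).

For (4), choose $S_k$ realizing the lower limit, and gains with $\|f_k\|^2\le J_0(S_k)+1/k$. By (3) and (15),
$$\liminf_{S\to0}\big(J_0(S)-d^2/S\big)\ge\sum_j\lambda_j.$$
For small $\delta>0$, the limit compensator is $(-\delta)$-admissible of order $d=d(-\delta)$. So $\sum_j(\lambda_j-\delta)\ge\beta(-\delta)$, and therefore $\sum_j\lambda_j\ge\beta(0^-)$.

The last displayed inequality and the upper bound in (4) also show that $\beta(0)>-\infty$. The same reasoning applies at the rate $-\delta$ for small $\delta$. Thus $\beta(0^-)\ge\beta(-\delta)>-\infty$. ∎

*Proof of Corollary 3.* Let $\alpha_*$ be the claimed limit. For fixed $\nu$, we have $\|f\|_{L^2_\nu}=(1+O(S))\|f\|$. If $\nu<\alpha_*$, then $d(\nu)<\kappa$, and (3) gives $\alpha(S,\kappa)\ge\nu$ for small $S$. If $\alpha_*<\nu<\bar\nu$, then $d(\nu^-)>\kappa$, and (3) gives $\alpha(S,\kappa)\le\nu$ for small $S$. ∎

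## 6 Examples

All three examples are scalar, with $\Delta_0=1$.

**Every positive integer occurs.** Fix $d\ge1$ and set
$$\widehat p(s)=e^{-s}\prod_{j=1}^d(e^{-s}-e^{-j}),\qquad a(s)=\prod_{j=1}^d\big(s-j-\tfrac12\big).$$
By interpolation, choose a real polynomial $b$ of degree less than $d$ such that
$$\widehat q=\frac{(s+1)^d+b\widehat p}{a}$$
is entire. By the Paley–Wiener theorem, $\widehat q=1-\widehat N$ with $N$ real, causal, square integrable and compactly supported.

Since $a\widehat q-b\widehat p=(s+1)^d$, Assumptions 1–3 hold with $\bar\nu=1$, and $(a,b)$ is $\nu$-admissible for all $\nu<1$. The sign of $\widehat q$ alternates along $1,\dots,d,+\infty$. As in Section 5.2, every $\nu$-admissible compensator with $|\nu|<1$ then has at least $d$ real poles. Hence $d(\nu)=d$ for $|\nu|<1$, and
$$J_0(S)=\frac{d^2}S+O(1)\quad(S\to0),\qquad J_0(S)\to d(d+1)\quad(S\to\infty).$$

**The two limits measure different obstructions.** Consider
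$$x(t)=3\int_0^1x(t-\eta)\,d\eta+U(t-1).$$
Here $\widehat p=e^{-s}$ has no zero, so $J_0(S)\to0$ as $S\to\infty$.

On the other hand, $\Omega_\nu=(-e^{-\nu},e^{-\nu})$ and $\widehat q(0)=-2$. For $\nu$ near $0$ and $D\in\Omega_\nu$, the function $\widehat q-D\widehat p$ is negative at $-\nu$ and positive at $+\infty$. Thus $d(0^-)\ge1$, and $\liminf_{S\to0}SJ_0(S)\ge1$.

**Theorem 1 can fail without Assumption 3.** Let $\phi(t)=t(1-t)^2$ on $[0,1]$, and take $\widehat p=\widehat\phi$ and $\widehat q=(s-1)^2\widehat\phi$. By Lemma 11, this is a plant of the form (1) satisfying Assumptions 1 and 2 for small $\bar\nu$.

The polynomial $(s-1)^2-D$ always has a root with real part at least $1$, so $d(0^-)\ge1$. Now take $f=0$ and $\widehat g(s)=-4s\,\widehat e(\eta s)$, where $e$ is a smooth probability density compactly supported in $(0,1)$. Then
$$\chi/\widehat\phi=(s-1)^2+4s\,\widehat e(\eta s).$$
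This function is nonzero for large $|s|$ in $\overline{\mathbb C}_0$, uniformly in $\eta$. It tends locally uniformly to $(s+1)^2$ as $\eta\to0$. So $J_0(S)=0$ for every $S$, contrary to (3).

## 7 Conclusion

For scalar-input IDEs satisfying Assumptions 1 and 2, the least autoregressive gain with long memory is determined by the real zeros that violate parity interlacing. Under Assumption 3, the least gain with short memory is determined by the minimal order of an admissible compensator and, at the next order, by its poles.

At the countably many exceptional rates, which may include $\nu=0$ for a particular plant, we have proved only two-sided bounds: (3), and also (4) where $d$ does not jump. The exact behavior at these rates and the case of several inputs remain open.

## Appendix A. About entire functions

### A.1 Some reminders about exponential type

Bernstein's inequality states that an entire function $W$ of exponential type at most $T$, bounded on $i\mathbb R$, satisfies $\sup_{i\mathbb R}|W'|\le T\sup_{i\mathbb R}|W|$ [2, Chapter 11]. It extends to vector-valued functions by taking scalar products.

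Let $W$ be the transform of a finite measure on $[0,T]$, and let $m=\sup_{i\mathbb R}|W|$. Bernstein's inequality and the Phragmén–Lindelöf principle give
$$|W(s)|\le me^{T\max(0,-\operatorname{Re}s)}\ \text{ on }\mathbb C,\qquad|W^{(j)}|\le T^jm\ \text{ on }\overline{\mathbb C}_0.\tag{16}$$

### A.2 The Legendre kernel

**Lemma 11.** *Let $d\ge1$ and $\phi(t)=t^{d-1}(1-t)^d/(d-1)!$, with derivatives taken on $(0,1)$.*

*(a) For $j<d$, $z^j\widehat\phi(z)$ is the transform of $\phi^{(j)}$. Moreover,*
$$z^d\widehat\phi(z)=1-\widehat\Phi_d(z),\qquad\|\Phi_d\|=d,\qquad\int_0^1\Phi_d\,\phi^{(d-1)}=\frac12.$$

*(b) If $F\in L^2((0,1),\mathbb C)$ and $1-\widehat F(z)=O(z^d)$ at $0$, then $\|F\|\ge d$.*

*(c) The function $\widehat\phi$ has no zero in $\overline{\mathbb C}_0$.*

*Proof.* The condition in (b) says that $\int_0^1FP=P(0)$ for every polynomial $P$ of degree less than $d$. The functions $\sqrt{2j+1}\,P_j(1-2t)$ are orthonormal on $(0,1)$. So the condition means that the projection of $F$ onto these polynomials is $\Phi_d$. Since $\|\Phi_d\|^2=\sum_{j<d}(2j+1)=d^2$, this proves (b).

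All derivatives of $\phi$ of order less than $d$ vanish at $0$ and $1$, except for $\phi^{(d-1)}(0)=1$. Integration by parts gives the first claim of (a), and also $z^d\widehat\phi=1+\widehat{\phi^{(d)}}$. Thus $-\phi^{(d)}$ is a polynomial of degree less than $d$ satisfying the condition in (b), so it equals $\Phi_d$. The integral in (a) is then $-\frac12\big[(\phi^{(d-1)})^2\big]_0^1=\frac12$.

Finally, Euler's integral shows that $\widehat\phi(z)$ is a positive multiple of the Kummer function ${}_1F_1(d;2d+1;-z)$. For real $\alpha,\gamma$ with $\gamma\ge2$ and $\gamma>2\alpha$, all zeros of ${}_1F_1(\alpha;\gamma;\cdot)$ have positive real part [3, Corollary 1(b)]. The case used here is due to Wynn [17]. This proves (c). ∎
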